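\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Nn}{\mathcal N}
\newcommand{\ki}{\mathcal K_\infty}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\ab}{\underline\alpha}
\newcommand{\at}{\overline\alpha}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nx}[1]{\|#1\|_{\X}}
\newcommand{\iss}{\textup{\textsc{iss}}}
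\newcommand{\ios}{\textup{\textsc{ios}}}
\newcommand{\olios}{\textup{\textsc{ol-ios}}}
\newcommand{\rfc}{\textup{\textsc{rfc}}}
\newcommand{\prfc}{\textup{\textsc{p-rfc}}}

\begin{document}

\begin{center}
{\large\bf Output Redefinition for Nonlinear Delay Systems:\\
Lipschitz Regularity and the Role of Robust Forward Completeness}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
A robustly forward complete delay system that is input-to-output stable is known to become output-Lagrange stable after a continuous redefinition of its output. We show that forward completeness alone suffices if the system has finitely many constant point delays or is affine in the input, and that it does not suffice in general. For these two classes, and for all robustly forward complete systems, we obtain a redefinition that is locally Lipschitz on the whole state space, provided that the output map is locally uniformly continuous. It can be made Lipschitz on bounded sets if the system is robustly forward complete, its right-hand side is Lipschitz on bounded sets, and its output map is uniformly continuous on bounded sets. Examples show that none of these assumptions can be omitted. This settles two questions of Gallolu Kankanamalage, Lin and Wang.\par}

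\section{Introduction}

Input-to-output stability (\ios) carries input-to-state stability (\iss) \cite{S89} over to problems, such as regulation and adaptive control, in which only a function of the state is expected to be small. The \ios\ property bounds the overshoot of the output in terms of the whole initial state. Its output-Lagrange version (\olios) bounds it in terms of the initial output. For delay-free systems, Sontag and Wang \cite{SW99} showed that an \ios\ system becomes \olios\ when its output is replaced by a suitable larger one. This reduction underlies the converse Lyapunov theorem of \cite{SW00}.

The reduction was extended to delay systems by Gallolu Kankanamalage, Lin and Wang \cite[Theorem 1]{KLW}. They assume robust forward completeness (\rfc), that is, boundedness of the finite-time reachable sets from bounded sets of histories under bounded inputs. Their new output is continuous, and if the original output map is locally Lipschitz, it is locally Lipschitz away from its zero set. They ask whether it can be made locally Lipschitz everywhere, and whether it can be made Lipschitz on bounded sets when the right-hand side of the system is. The same restriction on regularity appears in the Lyapunov characterization of \ios\ in the survey \cite[Section 6.1]{CKPW}.

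It has since become clear that \rfc\ is a real restriction. Mancilla-Aguilar and Haimovich \cite{MH} found a forward complete system with a point delay that is not \rfc. Bounded reachability does follow from forward completeness on other state spaces, for systems without inputs \cite{KPCW} or with point delays \cite{BCMW}. For general infinite-dimensional systems, superposition theorems for \ios\ are given in \cite{BDM}, and \iss-Lyapunov functions that are Lipschitz on bounded sets are constructed in \cite{BM} under a Lipschitz condition on the flow. To our knowledge, \cite[Theorem 1]{KLW} remains the strongest redefinition theorem for delay systems.

Our first contribution is to replace \rfc\ in that theorem by boundedness of the reachable sets from \emph{single} histories. We prove that this property follows from forward completeness when the delays are bounded away from zero, and also when the velocity sets are convex. Our second contribution is to answer the two regularity questions. Under the weaker reachability property, a redefinition that is locally Lipschitz everywhere exists whenever the output map is locally uniformly continuous. For \rfc\ systems, the answer to the second question is positive if the output map is uniformly continuous on bounded sets, and can be negative if it is only locally Lipschitz. Our third contribution is a set of counterexamples. One of them shows that \cite[Theorem 1]{KLW} is false for general forward complete systems.

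Several of our tools are borrowed. Maximizing the output over future times and inputs is the idea of \cite{SW99,KLW}. Truncating at countably many levels and weighting by reciprocals of Lipschitz constants is classical in converse Lyapunov theory; see \cite{Yos,MW,BM}. That device needs neighborhoods on which the flow is Lipschitz for \emph{every} time horizon. Without \rfc, and with a right-hand side that is only locally Lipschitz, we obtain such neighborhoods from the smoothing of solutions after one delay interval, a property also exploited in \cite{KPCW}. Our treatment of point delays combines a reduction to an ordinary differential equation, as in \cite{MH,BCMW}, with the backward shooting argument of \cite[Proposition 5.1]{LSW} and \cite{ISW}.

Section \ref{s-pre} describes the systems and their reachability properties, and Section \ref{s-not} recalls the stability notions. The redefinition theorem is stated in Section \ref{s-main} and the counterexamples in Section \ref{s-ex}. Section \ref{s-pf} contains the proofs of the main results, and Section \ref{s-con} concludes. Two preliminary results are proved in the Appendix.

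\medskip\noindent{\it Notations.}
The Euclidean norm is $|\cdot|$, and $[a]_+=\max\{a,0\}$. For a fixed $\theta>0$, the state space is $\X=C([-\theta,0],\R^n)$ with the maximum norm $\nx{\cdot}$, and $x_t(s)=x(t+s)$ for $s\in[-\theta,0]$. Inputs are measurable, locally essentially bounded functions $u:\R_{\ge0}\to\R^m$, and $\norm u$ is the essential supremum of $|u|$. We write $\U_b$ for the closed ball of radius $b$ about $0$ in $\R^m$, and $\M_b$ for the set of inputs with values in $\U_b$. The classes $\ki$ and $\kl$ are the usual ones, and $\Nn$ consists of the continuous nondecreasing functions on $\R_{\ge0}$ that vanish at $0$. The open $\ve$-neighborhood of a set $S$ is $S^\ve$.

A map is \emph{locally uniformly continuous} if each point has a neighborhood on which it is uniformly continuous. Every locally Lipschitz map has this property. The following elementary fact is proved in the Appendix.

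\begin{lemma}\label{l-tube}
Let $F$ be a map between normed spaces, and let $K$ be compact. If $F$ is locally Lipschitz (respectively, locally uniformly continuous), then $F$ is Lipschitz (respectively, uniformly continuous) on $K^\ve$ for some $\ve>0$.
\end{lemma}

\section{Preliminaries}\label{s-pre}

We study the systems
\begin{equation}\label{e-sys}
\dot x(t)=f(x_t,u(t)),\qquad y(t)=h(x_t),
\end{equation}
under the standing assumptions of \cite{KLW}. The map $f:\X\times\R^m\to\R^n$ is locally Lipschitz and is bounded on bounded sets. The map $h:\X\to\R^p$ is continuous, and $|h(\xi)|\le\mu(\nx\xi)$ for some $\mu\in\Nn$.

Each $\xi\in\X$ and each input $u$ determine a unique maximal solution $x(\cdot,\xi,u)$; see \cite[Section 2.6]{Hale}. Its history segments are denoted by $x_t^{\xi,u}$ and its output by $y(t,\xi,u)$. The system is \emph{forward complete} if all solutions exist for all $t\ge0$. For such a system, let
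\[
\Rr_b^T(S)=\{x_t^{\xi,u}:\ \xi\in S,\ u\in\M_b,\ 0\le t\le T\}.
\]

We use Gr\"onwall's inequality in the following form. Let $u\in\M_b$, and suppose that for $s\in[t_1,t_2)$ the states $x_s^{\xi,u}$ and $x_s^{\eta,u}$ lie in a set on which $f(\cdot,v)$ is $\ell$-Lipschitz for all $v\in\U_b$. Then
\begin{equation}\label{e-gron}
\nx{x_t^{\xi,u}-x_t^{\eta,u}}\le e^{\ell(t-t_1)}\nx{x_{t_1}^{\xi,u}-x_{t_1}^{\eta,u}},\qquad t_1\le t\le t_2.
\end{equation}

\begin{definition}
A forward complete system \eqref{e-sys} is
\begin{itemize}
\item \emph{robustly forward complete} (\rfc) if $\Rr_b^T(S)$ is bounded for all $b,T>0$ and all bounded $S\subseteq\X$;
\item \emph{pointwise robustly forward complete} (\prfc) if $\Rr_b^T(\{\xi\})$ is bounded for all $b,T>0$ and all $\xi\in\X$.
\end{itemize}
\end{definition}

Clearly \rfc\ implies \prfc. For two large classes of systems, \prfc\ requires nothing beyond forward completeness.

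\begin{proposition}\label{p-fc}
A forward complete system \eqref{e-sys} is \prfc\ if one of the following holds.
\begin{itemize}
\item[(C)] The set $f(\xi,\U_b)$ is convex for all $\xi\in\X$ and $b>0$.
\item[(G)] There is $\theta_0\in(0,\theta]$ such that $f(\xi,v)$ depends only on $v$, on $\xi(0)$, and on the restriction of $\xi$ to $[-\theta,-\theta_0]$.
\end{itemize}
\end{proposition}

Condition (C) holds for systems that are affine in the input, with arbitrary dependence on the history, and for all systems with $n=1$. Condition (G) holds for all systems
\begin{equation}\label{e-point}
\dot x(t)=F\big(x(t),x(t-\theta_1),\dots,x(t-\theta_q),u(t)\big),\qquad 0<\theta_i\le\theta,
\end{equation}
with $F$ locally Lipschitz. Proposition \ref{p-fc} is proved in Section \ref{s-pf-fc}.

The next result is proved in the Appendix. Its point is that the ball $B$ does not depend on $T$.

\begin{proposition}\label{p-ball}
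Assume that \eqref{e-sys} is \prfc. Let $\xi_0\in\X$ and $b>0$. Then the closure $K$ of $\Rr_b^\theta(\{\xi_0\})$ is compact. For each $\ve>0$ there is an open ball $B$ centered at $\xi_0$ such that $\Rr_b^\theta(B)\subseteq K^\ve$ and, for every $T\ge\theta$:
\begin{itemize}
\item[(a)] the states $x_t^{\xi,u}$ with $\xi\in B$, $u\in\M_b$ and $\theta\le t\le T$ lie in a compact set $K_T$;
\item[(b)] the map $\xi\mapsto x_t^{\xi,u}$ is Lipschitz on $B$, uniformly in $t\in[0,T]$ and $u\in\M_b$.
\end{itemize}
\end{proposition}

\section{Notions of Output Stability}\label{s-not}

The following definitions are those of \cite{SW99,KLW}.

\begin{definition}
A forward complete system \eqref{e-sys} is \ios\ if there are $\beta\in\kl$ and $\gamma\in\ki$ such that, for all $\xi$, $u$ and $t\ge0$,
\begin{equation}\label{e-ios}
|y(t,\xi,u)|\le\max\{\beta(\nx\xi,t),\ \gamma(\norm u)\}.
\end{equation}
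It is \olios\ if, in addition, there is $\sigma\in\Nn$ such that, for all $\xi$, $u$ and $t\ge0$,
\begin{equation}\label{e-ol}
|y(t,\xi,u)|\le\max\{\sigma(|h(\xi)|),\ \sigma(\norm u)\}.
\end{equation}
\end{definition}

Using a sum in \eqref{e-ios}, or allowing $\gamma\in\Nn$, gives the same notions.

\begin{definition}
An \emph{output redefinition} of $h$ is a continuous map $\bar h:\X\to\R_{\ge0}$ such that, for some $\ab,\at\in\ki$,
\begin{equation}\label{e-red}
\ab(|h(\xi)|)\le\bar h(\xi)\le\at(\nx\xi),\qquad\xi\in\X.
\end{equation}
We call $\bar h$ an \emph{\olios\ redefinition} if the system with output map $\bar h$ is \olios.
\end{definition}

\section{IOS and OL-IOS}\label{s-main}

\begin{theorem}\label{t-main}
A \prfc\ system \eqref{e-sys} is \ios\ if and only if it has an \olios\ redefinition. More precisely, if \eqref{e-ios} holds, then there are $\rho\in\ki$ and an output redefinition $\bar h$ such that, for all $\xi$, $u$ and $t\ge0$,
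\begin{gather}
\rho\big(|h(\xi)|/4\big)\le\bar h(\xi)\le\rho\big(\beta(\nx\xi,0)\big),\label{e-sand}\\
\bar h(x_t^{\xi,u})\le\max\Big\{\min\big\{\bar h(\xi),\ \rho(\beta(\nx\xi,t))\big\},\ \rho(\gamma(\norm u))\Big\}.\label{e-dec}
\end{gather}
They can be chosen so that the following hold as well.
\begin{enumerate}
\item The map $\bar h$ is locally Lipschitz outside its zero set.
\item If $h$ is locally uniformly continuous, then $\bar h$ is locally Lipschitz on all of $\X$.
\item If the system is \rfc, $f$ is Lipschitz on bounded sets, and $h$ is uniformly continuous on bounded sets, then $\bar h$ is Lipschitz on bounded sets.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{s-pf-main}. In \cite{KLW}, the equivalence is proved for \rfc\ systems, and Statement 1 for \rfc\ systems with $h$ locally Lipschitz. Statements 2 and 3 address the two questions in the Conclusion of that paper. By \eqref{e-dec}, the new output never exceeds the larger of its initial value and the level set by the input.

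Combining Theorem \ref{t-main} with Proposition \ref{p-fc} gives a result with no assumption on reachable sets.

\begin{corollary}\label{c-main}
Let \eqref{e-sys} be forward complete and satisfy (C) or (G). Then it is \ios\ if and only if it has an \olios\ redefinition. If $h$ is locally uniformly continuous, the redefinition can be taken locally Lipschitz on $\X$.
\end{corollary}

\begin{remark}
The assumptions on $h$ in Statements 2 and 3 hold for every continuous function of finitely many values $\xi(s_1),\dots,\xi(s_q)$. They also hold for the history norm $\max_s|h_0(\xi(s))|$ of a continuous delay-free output $h_0$. Thus every \ios\ system of the form \eqref{e-point} with a continuous delay-free output has a locally Lipschitz \olios\ redefinition.
\end{remark}

\section{On the Assumptions of Theorem \ref{t-main}}\label{s-ex}

\begin{theorem}\label{t-sharp}
For each of the following statements there is a forward complete \ios\ system \eqref{e-sys} for which it holds.
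\begin{enumerate}
\item The map $f$ is Lipschitz on bounded sets, $h$ is linear and delay-free, and there is no \olios\ redefinition.
\item The system is \rfc, $f$ is Lipschitz on bounded sets, and no \olios\ redefinition is locally uniformly continuous.
\item The system is \prfc, $h$ is locally Lipschitz, any prescribed two of the three assumptions in Statement 3 of Theorem \ref{t-main} hold, and no \olios\ redefinition is uniformly continuous on bounded sets.
\end{enumerate}
\end{theorem}

We describe the systems here and verify their properties in Section \ref{s-pf-sharp}. All of them have $\theta=1$, $n=4$ and $m=1$. Each consists of a subsystem for $(x_1,x_2)$ followed by
\begin{equation}\label{e-det}
\dot x_3(t)=0,\qquad \dot x_4(t)=-x_4(t)+\tanh\big(A(x_t)\Delta(x_t)\big),
\end{equation}
where $\Delta(\xi)=\xi_3(0)-\xi_3(-1)$ and $A(\xi)$ depends only on $(\xi_1,\xi_2)$. The factor $\Delta(x_t)$ vanishes for $t\ge1$, which will give \ios. Before that time, a large value of $A$ amplifies a small perturbation of the history of $x_3$.

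\begin{example}\label{ex-1}
Let $A(\xi)=\xi_2(0)$, $y=x_4$, and
\begin{equation}\label{e-ex1}
\dot x_1=u,\qquad \dot x_2=u^2x_2^2\,\big(1-x_2W(t)\big),\qquad W(t)=\int_{-1}^0\big(x_1(t)-x_1(t+s)\big)^2ds.
\end{equation}
This system proves Statement 1. Rapidly switching inputs keep $W$ small and drive $x_2$ arbitrarily high, although no input produces a finite escape time. This happens from constant histories. Hence, for systems with inputs, forward completeness does not imply bounded reachability on H\"older or Sobolev histories either, a case left open in \cite[Section I]{BCMW}.
\end{example}

In the remaining examples, the first equation is
\begin{equation}\label{e-steer}
\dot x_1(t)=\big(1+x_1(t-1)^2\big)u(t).
\end{equation}

\begin{example}\label{ex-2}
Let $A(\xi)=\xi_2(0)$, $y=x_4$, and
\begin{equation}\label{e-ex2}
\dot x_2(t)=x_2(t)^3\,\Big[1-2\big(x_1(t-1)-\sin x_2(t)\big)^2\Big]_+.
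\end{equation}
The system has a single point delay and is affine in $u$. The map $f$ is Lipschitz on bounded sets and $h$ is linear. Corollary \ref{c-main} gives a locally Lipschitz \olios\ redefinition, but none is Lipschitz on bounded sets. This is the case of Statement 3 in which \rfc\ is omitted.
\end{example}

\begin{example}\label{ex-3}
Let $\dot x_2=0$. For $\vf\in C([-1,0],\R)$, define
\[
\omega_j(\vf)=\max_{|s-s'|\le1/j}|\vf(s)-\vf(s')|,\qquad Q(\vf)=\sum_{j\ge1}[\omega_j(\vf)-1]_+ .
\]
Each $\omega_j$ is $2$-Lipschitz, and $\omega_j(\vf)$ decreases to $0$ as $j\to\infty$. The sum is therefore locally finite, and $Q$ is locally Lipschitz. We consider three choices:
\begin{itemize}
\item[(i)] $A(\xi)=Q(\xi_1)$ and $y=x_4$;
\item[(ii)] $A=0$ and $h(\xi)=\min\{1,\ Q(\xi_1)|\Delta(\xi)|\}$;
\item[(iii)] $A=0$ and $h(\xi)=\sum_{l\ge1}2^{-l}\min\{1,\ Q(l\xi_1)|\Delta(\xi)|\}$.
\end{itemize}
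Choice (i) is the case of Statement 3 in which the assumption on $f$ is omitted, and (ii) is the case in which the assumption on $h$ is omitted. Choice (iii) proves Statement 2.
\end{example}

\section{Proofs}\label{s-pf}

\subsection{Proof of Proposition \ref{p-fc}}\label{s-pf-fc}

We first show that a failure of \prfc\ produces a limit of trajectories with a finite escape time.

\begin{lemma}\label{l-limit}
Suppose that \eqref{e-sys} is forward complete but not \prfc. Then there are $b>0$, $T^*\in(0,\infty)$, inputs $u_j\in\M_b$, and an unbounded continuous function $z:[-\theta,T^*)\to\R^n$, locally Lipschitz on $[0,T^*)$, such that for every $\tau\in(0,T^*)$,
\begin{equation}\label{e-res}
\lim_{j\to\infty}\ \sup_{0\le t\le t'\le\tau}\abs{z(t')-z(t)-\int_t^{t'}f(z_s,u_j(s))\,ds}=0.
\end{equation}
\end{lemma}

\begin{proof}
There are $\xi$, $b$, $T$ and $u_j\in\M_b$ such that the solutions $x^j=x(\cdot,\xi,u_j)$ satisfy $\max_{[0,T]}|x^j|\to\infty$. For each integer $N>\nx\xi$, let $C_N\ge1$ bound $|f(\eta,v)|$ for $\nx\eta\le N$ and $v\in\U_b$. For large $j$, let $\tau_{j,N}\in(0,T]$ be the first time at which $|x^j|=N$. Then $x^j$ is $C_N$-Lipschitz on $[0,\tau_{j,N}]$, and consequently $\tau_{j,N+1}-\tau_{j,N}\ge1/C_{N+1}$.

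Pass to a diagonal subsequence along which $\tau_{j,N}\to\tau_N$ for every $N$. The numbers $\tau_N$ increase strictly to some $T^*\in(0,T]$. For large $j$ we have $\tau_{j,N+1}>\tau_N$, so $x^j$ is bounded by $N+1$ and is $C_{N+1}$-Lipschitz on $[0,\tau_N]$. By the Arzel\`a--Ascoli theorem, a further subsequence converges uniformly on compact subsets of $[-\theta,T^*)$. Its limit $z$ is locally Lipschitz on $[0,T^*)$ and satisfies $|z(\tau_N)|=N$.

Apply Lemma \ref{l-tube} to $f$ and the compact set $\{z_s:0\le s\le\tau\}\times\U_b$. It gives $f(x^j_s,v)\to f(z_s,v)$ uniformly in $s\in[0,\tau]$ and $v\in\U_b$. Now \eqref{e-res} follows from the integral equation for $x^j$.
\end{proof}

We show that such a function $z$ cannot exist under (C) or (G).

\medskip\noindent{\it The case (C).}
Let $z$ be differentiable at $t\in(0,T^*)$, and let $\ve>0$. If $t'>t$ is close to $t$, then $|f(z_s,v)-f(z_t,v)|\le\ve$ for all $s\in[t,t']$ and $v\in\U_b$. The average of $f(z_s,u_j(s))$ over $[t,t']$ is then within $\ve$ of the compact convex set $f(z_t,\U_b)$. By \eqref{e-res}, so is $(z(t')-z(t))/(t'-t)$. Hence $\dot z(t)\in f(z_t,\U_b)$ for almost every $t\in(0,T^*)$.

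Filippov's lemma \cite{Fil} states the following: if $g(t,v)$ is continuous, $U$ is compact, and a measurable function $w$ satisfies $w(t)\in g(t,U)$ a.e., then $w(t)=g(t,u(t))$ a.e.\ for some measurable $u$ with values in $U$. Applying it with $g(t,v)=f(z_t,v)$, we see that $z$ solves \eqref{e-sys} on $[0,T^*)$ for some $u\in\M_b$. Since $z$ is unbounded, this contradicts forward completeness.

\medskip\noindent{\it The case (G).}
Fix $t_0\in[0,T^*)$ with $T^*-\theta_0<t_0$. For $t\in[t_0,T^*]$ and $w\in\R^n$, define $\zeta_{t,w}\in\X$ by $\zeta_{t,w}(s)=z(t+s)$ on $[-\theta,-\theta_0]$, by $\zeta_{t,w}(0)=w$, and by affine interpolation on $[-\theta_0,0]$. Consider the ordinary differential equation
\begin{equation}\label{e-ode}
\dot w(t)=g(t,w(t),u(t)),\qquad g(t,w,v)=f(\zeta_{t,w},v).
\end{equation}
The map $(t,w)\mapsto\zeta_{t,w}$ is continuous and is $1$-Lipschitz in $w$. Thus $g$ is continuous and, by Lemma \ref{l-tube}, Lipschitz in $w$ on compact sets, uniformly in $t\in[t_0,T^*]$ and $v\in\U_b$. By (G), $g(t,z(t),v)=f(z_t,v)$ for $t_0\le t<T^*$.

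Every solution of \eqref{e-ode} that starts at time $t_0$, with $u\in\M_b$, exists on the closed interval $[t_0,T^*]$. To see this, choose a continuous function on $[t_0-\theta,t_0]$ that equals $z$ on $[t_0-\theta,T^*-\theta_0]$ and takes the prescribed initial value at $t_0$. Continue it as a solution of \eqref{e-sys}. The continuation exists for all $t\ge t_0$, and by (G) it solves \eqref{e-ode} on $[t_0,T^*]$.

We now construct a solution of \eqref{e-ode} that stays close to $z$. Choose $t_0<t_1<\cdots$ with $t_i\to T^*$. Let $\ell_i$ be a Lipschitz constant for $g(t,\cdot,v)$ on the closed unit ball about $z(t)$, valid for all $t\in[t_i,t_{i+1}]$ and $v\in\U_b$. Set
\[
\delta_0=\tfrac12,\qquad\delta_{i+1}=\tfrac12\,\delta_i\,e^{-\ell_i(t_{i+1}-t_i)}.
\]
On $[t_i,t_{i+1})$ let $u=u_{j_i}$, where, by \eqref{e-res}, $j_i$ is chosen so that
\[
\abs{z(t_{i+1})-z(t)-\int_t^{t_{i+1}}g(s,z(s),u(s))\,ds}\le\delta_{i+1},\qquad t\in[t_i,t_{i+1}].
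\]
Let $u=0$ outside $[t_0,T^*)$.

Suppose that $|w(t_{i+1})-z(t_{i+1})|\le\delta_{i+1}$, and solve \eqref{e-ode} backward from $t_{i+1}$. As long as $t\ge t_i$ and $|w-z|\le1$ on $[t,t_{i+1}]$, we have
\[
|w(t)-z(t)|\le2\delta_{i+1}+\ell_i\int_t^{t_{i+1}}|w(s)-z(s)|\,ds,
\]
and so $|w(t)-z(t)|\le\delta_i\le\frac12$. Therefore $w$ exists on $[t_i,t_{i+1}]$ and satisfies $|w-z|\le\delta_i$ there.

By backward induction, the solution $w^N$ with $w^N(t_N)=z(t_N)$ exists on $[t_0,t_N]$ and stays within $\frac12$ of $z$. A subsequence of $w^N(t_0)$ converges. Let $w$ be the solution of \eqref{e-ode} on $[t_0,T^*]$ that starts from the limit. By continuous dependence on initial values, $|w(t)-z(t)|\le\frac12$ for every $t\in[t_0,T^*)$. Since $w$ is bounded on $[t_0,T^*]$, the function $z$ is bounded, which is a contradiction. \qed

\subsection{Proof of Theorem \ref{t-main}}\label{s-pf-main}

If $\bar h$ is an \olios\ redefinition, then $|h|\le\ab^{-1}\circ\bar h$ shows that the original system is \ios. For the converse, assume \eqref{e-ios}.

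For $k\in\Z$, consider the disjoint closed sets
\[
D_k=\{\xi:|h(\xi)|\le2^k\},\qquad E_k=\{\xi:|h(\xi)|\ge2^{k+1}\}.
\]
Let $d_k(\xi)=\min\{1,\operatorname{dist}(\xi,D_k)\}$ and $e_k(\xi)=\min\{1,\operatorname{dist}(\xi,E_k)\}$, with $e_k=1$ if $E_k$ is empty. Define
\[
\psi_k=\frac{d_k}{d_k+e_k}.
\]
Then $0\le\psi_k\le1$, $\psi_k=0$ on $D_k$, and $\psi_k=1$ on $E_k$.

\begin{lemma}\label{l-psi}
Each $\psi_k$ is locally Lipschitz. If $S\subseteq\X$ and $h$ is uniformly continuous on $S^\ve$ for some $\ve>0$, then each $\psi_k$ is Lipschitz on $S$.
\end{lemma}

\begin{proof}
Since $d_k$ and $e_k$ are $1$-Lipschitz,
\[
|\psi_k(\xi)-\psi_k(\eta)|
=\frac{\big|(d_k(\xi)-d_k(\eta))e_k(\eta)+d_k(\eta)(e_k(\eta)-e_k(\xi))\big|}{(d_k(\xi)+e_k(\xi))(d_k(\eta)+e_k(\eta))}
\le\frac{\nx{\xi-\eta}}{d_k(\xi)+e_k(\xi)}.
\]
The last denominator is continuous and positive, which proves the first claim.

For the second, choose $0<\delta\le\min\{1,\ve\}$ such that $|h(\eta)-h(\eta')|<2^k$ whenever $\eta,\eta'\in S^\ve$ and $\nx{\eta-\eta'}<2\delta$. No point of $S$ can be at distance less than $\delta$ from both $D_k$ and $E_k$. Hence $d_k+e_k\ge\delta$ on $S$.
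\end{proof}

Let $b_k=\gamma^{-1}(2^k)$. For $\rho\in\ki$, to be chosen later, define
\begin{equation}\label{e-def}
V_k(\xi)=\sup_{s\ge0,\ v\in\M_{b_k}}\psi_k(x_s^{\xi,v}),\qquad
\bar h(\xi)=\sup_{k\in\Z}\rho(2^k)\,V_k(\xi).
\end{equation}
Thus $0\le V_k\le1$. By \eqref{e-ios},
\begin{equation}\label{e-zero}
\psi_k(x_s^{\xi,v})=0\qquad\text{whenever $v\in\M_{b_k}$ and $\beta(\nx\xi,s)\le2^k$.}
\end{equation}

\begin{lemma}\label{l-est}
For every $\rho\in\ki$, the map $\bar h$ satisfies \eqref{e-sand} and \eqref{e-dec}.
\end{lemma}

\begin{proof}
By \eqref{e-zero}, $V_k(\xi)=0$ when $2^k\ge\beta(\nx\xi,0)$. This gives the upper bound in \eqref{e-sand}. If $h(\xi)\ne0$, take $k$ with $2^{k+1}\le|h(\xi)|<2^{k+2}$. Then $V_k(\xi)=1$, so $\bar h(\xi)\ge\rho(2^k)\ge\rho(|h(\xi)|/4)$.

To prove \eqref{e-dec}, we bound each term $\rho(2^k)V_k(x_t^{\xi,u})$. If $2^k<\gamma(\norm u)$, this term is at most $\rho(\gamma(\norm u))$. Otherwise $\norm u\le b_k$. Then $u$ on $[0,t)$, followed by any element of $\M_{b_k}$, agrees a.e.\ with an element of $\M_{b_k}$. Hence
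\[
V_k(x_t^{\xi,u})\le\sup_{s\ge t,\ v\in\M_{b_k}}\psi_k(x_s^{\xi,v}).
\]
The right side is at most $V_k(\xi)$, and by \eqref{e-zero} it vanishes unless $2^k<\beta(\nx\xi,t)$. So in this case the term is at most $\min\{\bar h(\xi),\rho(\beta(\nx\xi,t))\}$.
\end{proof}

\begin{lemma}\label{l-V}
Let the system be \prfc.
\begin{itemize}
\item[(a)] Each $V_k$ is locally Lipschitz.
\item[(b)] If $h$ is locally uniformly continuous, then each $\xi_0\in\X$ is the center of an open ball on which every $V_k$ is Lipschitz, with a constant that may depend on $k$.
\item[(c)] Under the assumptions of Statement 3, each $V_k$ is Lipschitz on bounded sets.
\end{itemize}
\end{lemma}

\begin{proof}
Given $R>0$ and $k$, choose $T\ge\theta$ with $\beta(R,T)\le2^k$. By \eqref{e-zero}, whenever $\nx\xi,\nx\eta\le R$,
\begin{equation}\label{e-diff}
|V_k(\xi)-V_k(\eta)|\le\sup_{0\le s\le T,\ v\in\M_{b_k}}\big|\psi_k(x_s^{\xi,v})-\psi_k(x_s^{\eta,v})\big|.
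\end{equation}

We begin with (b). Put $R=\nx{\xi_0}+1$ and $b=\gamma^{-1}(\beta(R,0))$, and let $K$ be the compact set of Proposition \ref{p-ball}. By Lemma \ref{l-tube}, $h$ is uniformly continuous on $K^{2\ve}$ for some $\ve>0$. By Lemma \ref{l-psi}, every $\psi_k$ is Lipschitz on $K^\ve$. Let $B$ be the ball that Proposition \ref{p-ball} gives for this $\ve$, shrunk to radius at most $1$. It does not depend on $k$.

If $b_k\ge b$, then $V_k=0$ on $B$. If $b_k<b$, take $\xi,\eta\in B$ in \eqref{e-diff}. For $s\le\theta$ both states lie in $K^\ve$, and for $\theta\le s\le T$ both lie in the compact set $K_T$. The map $\psi_k$ is Lipschitz on each of these two sets. Proposition \ref{p-ball}(b) now shows that $V_k$ is Lipschitz on $B$.

For (a), fix $k$ first. By Lemmas \ref{l-psi} and \ref{l-tube}, $\psi_k$ is Lipschitz on $K^\ve$ for some $\ve$ that depends on $k$. The same argument applies, with a ball that depends on $k$.

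For (c), \rfc\ implies that the states in \eqref{e-diff} lie in a bounded set $S$. The map $f$ is Lipschitz on $S\times\U_{b_k}$, and $\psi_k$ is Lipschitz on $S$ by Lemma \ref{l-psi}. The claim follows from \eqref{e-gron}.
\end{proof}

\noindent{\it Proof of the equivalence and of Statement 1.}
Let $\rho\in\ki$ be arbitrary, and fix $\xi_0$. There is $k_1$ such that $V_k=0$ on the unit ball about $\xi_0$ for all $k>k_1$. For $k_0\le k_1$, the map $H_{k_0}=\max_{k_0\le k\le k_1}\rho(2^k)V_k$ is locally Lipschitz by Lemma \ref{l-V}(a). On that ball,
\[
H_{k_0}\le\bar h\le\max\{H_{k_0},\ \rho(2^{k_0})\}.
\]
Letting $k_0\to-\infty$ shows that $\bar h$ is continuous there. If $\bar h(\xi_0)>0$, choose $k_0$ with $\rho(2^{k_0})<\bar h(\xi_0)$. Then $\bar h=H_{k_0}$ near $\xi_0$, which proves Statement 1.

By continuity and \eqref{e-sand}, $\bar h$ is an output redefinition. By \eqref{e-dec}, the system with output $\bar h$ satisfies \eqref{e-ios} with $\rho\circ\beta$ and $\rho\circ\gamma$, and satisfies \eqref{e-ol} with $\sigma(r)=\max\{r,\rho(\gamma(r))\}$.

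\medskip\noindent{\it Proof of Statements 2 and 3.}
In both cases there are open balls $B_1,B_2,\dots$ that cover $\X$ and such that each $V_k$ has a finite Lipschitz constant $L_{j,k}$ on each $B_j$. For Statement 2, this follows from Lemma \ref{l-V}(b) and the separability of $\X$. For Statement 3, let $B_j$ be the ball of radius $j$ about $0$ and use Lemma \ref{l-V}(c).

Put $c_k=2^k$ for $k\ge0$, and define recursively
\[
c_k=\min\Big\{\frac{c_{k+1}}2,\ \frac1{1+\max_{1\le j\le|k|}L_{j,k}}\Big\},\qquad k=-1,-2,\dots
\]
Let $\rho(0)=0$ and $\rho(2^k)=c_k$, with $\rho$ affine on each $[2^k,2^{k+1}]$. Then $\rho\in\ki$.

Fix $j$. On $B_j$, the function $c_kV_k$ is $1$-Lipschitz for $k\le-j$ and vanishes for all large $k$. Only finitely many indices remain, so the functions $c_kV_k$ have a common Lipschitz constant on $B_j$. Their supremum $\bar h$ is therefore Lipschitz on $B_j$. \qed

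\begin{remark}
Lemma \ref{l-est} does not use \prfc. For every forward complete \ios\ system, \eqref{e-def} defines a supremum of continuous functions, hence a lower semicontinuous map, that satisfies \eqref{e-sand} and \eqref{e-dec}. What fails in Example \ref{ex-1} is continuity.
\end{remark}

\subsection{Proof of Theorem \ref{t-sharp}}\label{s-pf-sharp}

In all the examples, $f$ is locally Lipschitz and bounded on bounded sets, and $f(0,0)=0$. Except in Example \ref{ex-3}(i), $f$ is Lipschitz on bounded sets. Each output map is either linear, or bounded and continuous with $h(0)=0$. So the standing assumptions hold.

\begin{lemma}\label{l-exios}
All the systems of Section \ref{s-ex} are forward complete and \ios. The system of Example \ref{ex-2} is \prfc, and those of Example \ref{ex-3} are \rfc.
\end{lemma}

\begin{proof}
In every case $x_1$ exists for all $t\ge0$, $x_3$ is constant for $t\ge0$, and $|x_4(t)|\le\nx\xi+1$. Solving \eqref{e-steer} on successive unit intervals bounds $x_1$ on $[0,T]$ in terms of $T$, $\nx\xi$ and $\norm u$. Hence the systems of Example \ref{ex-3} are \rfc. For the other two, we show that a solution $x_2$ defined on $[0,T)$, with $T<\infty$, is bounded.

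In \eqref{e-ex1}, $W$ is continuous on $[0,\infty)$. Since $\dot x_2\ge0$ when $x_2\le0$, $x_2$ is bounded below. If $W(T)>0$, then for $t$ near $T$ we have $\dot x_2\le0$ whenever $x_2\ge2/W(T)$, so $x_2$ is bounded above. If $W(T)=0$, then $x_1$ is constant on $[T-1,T]$. In that case $u=0$ a.e.\ on a left neighborhood of $T$, and $x_2$ is constant there.

In \eqref{e-ex2}, choose $a\in\{-1,1\}$ with $|x_1(T-1)-a|\ge1$. Then $(x_1(t-1)-a)^2>\frac12$ on some interval $[t_0,T]$ with $0\le t_0<T$. Every constant $c$ with $\sin c=a$ solves \eqref{e-ex2} on this interval, and by uniqueness $x_2$ stays between two such constants. So the system is forward complete, and it is \prfc\ by Proposition \ref{p-fc}.

Finally, $\Delta(x_t)=0$ for $t\ge1$. For each of the outputs, this gives
\[
|y(t)|\le e^{1-t}\max_{0\le s\le1}|y(s)|,\qquad t\ge0.
\]
The maximum is at most $\nx\xi+1$. It tends to $0$ as $\nx\xi+\norm u\to0$, because $f(0,0)=0$ and $f$ is Lipschitz near $(0,0)$. It is therefore bounded by $\kappa(\nx\xi)+\kappa(\norm u)$ for some $\kappa\in\ki$, and \ios\ follows.
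\end{proof}

For $\xi\in\X$ with $\xi_3=\xi_4=0$ and for $\delta>0$, let $\xi^{(\delta)}$ be obtained by replacing $\xi_3$ with the function $s\mapsto\delta\max\{-1,4s\}$. Then $\nx{\xi^{(\delta)}-\xi}=\delta$. This change does not affect $A(x_t)$, and it makes $\Delta(x_t)=\delta$ for $0\le t\le\frac34$. Suppose that
\begin{equation}\label{e-amp}
A(x_t^{\xi,u})\ge0\ \text{ on }[0,\tfrac12],\qquad A(x_t^{\xi,u})\ge1/\delta\ \text{ on }[\tfrac12,\tfrac34].
\end{equation}
Then \eqref{e-det} gives
\begin{equation}\label{e-ystar}
x_4(\tfrac34,\xi^{(\delta)},u)\ge y_*:=(1-e^{-1/4})\tanh1>0.
\end{equation}

Now let $\bar h$ be an \olios\ redefinition for one of the systems. By \eqref{e-ol} and \eqref{e-red}, there are $\ab\in\ki$ and $\sigma\in\Nn$ with
\begin{equation}\label{e-nec}
\ab(|y(t,\xi,u)|)\le\bar h(x_t^{\xi,u})\le\max\{\sigma(\bar h(\xi)),\ \sigma(\norm u)\}.
\end{equation}
Call a constant history $\xi$ an \emph{equilibrium} if $f(\xi,0)=0$. The \ios\ estimate for $\bar h$, with $u=0$ and $t\to\infty$, shows that $\bar h$ vanishes at every equilibrium.

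\subsubsection{Proof of Statement 1}

Consider Example \ref{ex-1}. Fix $r>0$, and let $\xi$ be the equilibrium $(0,4/r^2,0,0)$. Let $0<\delta<r^2/4$. Let $u$ alternate between $r$ and $-r$ so rapidly that $0\le x_1\le\sqrt{\delta/2}$. Then $W\le\delta/2$, and hence $\dot x_2\ge r^2x_2^2/2$ as long as $x_2\le1/\delta$. Since $x_2(0)=4/r^2$, the component $x_2$ reaches $1/\delta$ before time $\frac12$. From that moment on, set $u=0$.

Then \eqref{e-amp} holds, and \eqref{e-ystar} and \eqref{e-nec} give
\[
\ab(y_*)\le\max\{\sigma(\bar h(\xi^{(\delta)})),\ \sigma(r)\}.
\]
As $\delta\to0$, continuity gives $\bar h(\xi^{(\delta)})\to\bar h(\xi)=0$. Thus $\ab(y_*)\le\sigma(r)$ for every $r>0$, which is impossible. So no \olios\ redefinition exists.

\subsubsection{Proofs of Statements 2 and 3}

Equation \eqref{e-steer} forces $\bar h$ to vanish at many histories besides the equilibria.

\begin{lemma}\label{l-steer}
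Let $\vf:[-1,0]\to\R$ be Lipschitz, and constant on $[-\frac18,0]$. In Example \ref{ex-3}, $\bar h(\vf,0,0,0)=0$. In Example \ref{ex-2}, $\bar h(\vf,\pi,0,0)=0$ provided that $\vf(-1)=2$.
\end{lemma}

\begin{proof}
Let $M\ge2$. Define a continuous function $x_1$ that equals $M$ on $[-1,0]$, is affine on $[0,\frac18]$, and equals $\vf(t-\frac98)$ for $t\in[\frac18,\frac98]$. It solves \eqref{e-steer} with the input $u_M=\dot x_1/(1+M^2)$ on $[0,1]$ and $u_M=0$ afterwards. Since $|\dot x_1|=O(M)$, we have $\norm{u_M}\to0$ as $M\to\infty$.

In Example \ref{ex-3}, this input steers the equilibrium $(M,0,0,0)$ to $(\vf,0,0,0)$. In Example \ref{ex-2}, $x_1(t-1)\ge2$ for $0\le t\le\frac98$, so $\dot x_2=0$ there, and the equilibrium $(M,\pi,0,0)$ is steered to $(\vf,\pi,0,0)$. By \eqref{e-nec}, the value of $\bar h$ at the final state is at most $\sigma(\norm{u_M})$. Let $M\to\infty$.
\end{proof}

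In each remaining case, we exhibit states $\eta_N$, for all large integers $N$, such that
\begin{equation}\label{e-crit}
\bar h(\eta_N)=0,\qquad\inf_N\ \sup_{t\ge0}\big|y(t,\eta_N^{(1/N)},0)\big|>0.
\end{equation}
By \eqref{e-nec}, the numbers $\bar h(\eta_N^{(1/N)})$ are then bounded away from $0$. Hence $\bar h$ is not uniformly continuous on any set that contains $\eta_N$ and $\eta_N^{(1/N)}$ for all large $N$.

\medskip\noindent{\it Example \ref{ex-2}.}
Let $d(t)=2[1-4t]_+$, and let $w$ solve
\[
\dot w=w^3\,[1-2d(t)^2]_+,\qquad w(0)=\pi.
\]
The function $w$ is nondecreasing, and the equation becomes $\dot w=w^3$ for $t\ge\frac14$. So $w$ escapes to infinity no later than $\frac14+\frac1{2\pi^2}<\frac12$. For $N\ge4$, choose $t_N<\frac12$ with $w(t_N)=N$, and set
\[
\vf_N(t-1)=d(\min\{t,t_N\})+\sin w(\min\{t,t_N\}),\qquad0\le t\le1.
\]
This function is Lipschitz and is constant on $[-\frac12,0]$. Also $\vf_N(-1)=2$ and $|\vf_N|\le3$. The states $\eta_N=(\vf_N,\pi,0,0)$ are thus bounded, and $\bar h(\eta_N)=0$ by Lemma \ref{l-steer}.

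Along the solution from $\eta_N$ with $u=0$, uniqueness gives $x_2=w$ on $[0,t_N]$, and $x_2\ge N$ afterwards. So \eqref{e-amp} holds with $\delta=1/N$, and \eqref{e-crit} follows from \eqref{e-ystar}.

\medskip\noindent{\it Example \ref{ex-3}.}
For $N\ge8$, let $\vf_N$ equal $0$ on $[-1,-\frac14]$, equal $2$ on $[-\frac14+\frac1N,0]$, and be affine in between. The states $\eta_N=(\vf_N,0,0,0)$ are bounded, and $\bar h(\eta_N)=0$ by Lemma \ref{l-steer}. For $u=0$ and $0\le t\le\frac34$, the segment $(x_1)_t$ contains the whole ramp. Hence $\omega_j((x_1)_t)=2$ for $j\le N$, and $Q((x_1)_t)\ge N$.

In case (i), \eqref{e-amp} holds with $\delta=1/N$. In case (ii), $h(\eta_N^{(1/N)})=1$. In both cases \eqref{e-crit} holds. Together with Example \ref{ex-2}, this proves Statement 3.

In case (iii), fix an integer $l\ge1$ and take $\eta_N=(\vf_N/l,0,0,0)$ instead. Again $\bar h(\eta_N)=0$, and $h(\eta_N^{(1/N)})\ge2^{-l}$. So \eqref{e-crit} holds, and $\bar h$ is not uniformly continuous on the ball of radius $3/l$ about $0$. Since $l$ is arbitrary, Statement 2 follows. \qed

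\section{Conclusion}\label{s-con}

The passage from \ios\ to \olios\ by output redefinition needs bounded reachable sets only from single histories. For point delays and for input-affine systems, forward completeness already provides this. Under the same condition, a locally uniformly continuous output has a redefinition that is locally Lipschitz everywhere. Robust forward completeness cannot be omitted from the result on Lipschitz continuity on bounded sets, even for an input-affine system with one point delay.

Theorem \ref{t-sharp} shows that no assumption of Theorem \ref{t-main} can simply be deleted. It does not say that these assumptions are necessary for each individual system. In particular, we do not know an intrinsic description of the \ios\ systems that fail to be \prfc\ and still have an \olios\ redefinition.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l-tube}}

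Cover $K$ by finitely many open balls $B(p_i,r_i)$ such that $F$ is bounded and Lipschitz (respectively, uniformly continuous) on each $B(p_i,3r_i)$. Let $\ve=\min_ir_i$. Any two points of $K^\ve$ at distance less than $\ve$ lie in a common ball $B(p_i,3r_i)$. This gives uniform continuity, and it gives the Lipschitz estimate for such pairs. For pairs at distance at least $\ve$, the Lipschitz estimate follows from the boundedness of $F$ on $K^\ve$. \qed

\subsection{Proof of Proposition \ref{p-ball}}

We start with the compactness argument of \cite[Lemma 2.3]{KLW}. Suppose that $\Rr_b^T(S)$ is bounded. Since $f$ is bounded on bounded sets, the corresponding solutions have a common Lipschitz constant on $[0,T]$. The Arzel\`a--Ascoli theorem then gives two facts.
\begin{itemize}
\item[(A1)] If $T\ge\theta$, the set $\{x_\theta^{\xi,u}:\xi\in S,\ u\in\M_b\}$ has compact closure.
\item[(A2)] If $S$ is compact, and hence equicontinuous, then $\Rr_b^T(S)$ has compact closure.
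\end{itemize}

\begin{lemma}\label{l-loc}
Let the system be \prfc, let $\eta\in\X$, and let $b,T,\ve>0$. Then the closure $C$ of $\Rr_b^T(\{\eta\})$ is compact. There is an open ball $B$ centered at $\eta$ such that $\Rr_b^T(B)\subseteq C^\ve$ and $\xi\mapsto x_t^{\xi,u}$ is Lipschitz on $B$, uniformly in $t\in[0,T]$ and $u\in\M_b$.
\end{lemma}

\begin{proof}
The set $C$ is compact by (A2). By Lemma \ref{l-tube}, after decreasing $\ve$ we may assume that $f$ is $\ell$-Lipschitz on $C^\ve\times\U_b$. Let $B$ have radius $\ve e^{-\ell T}$.

Suppose that for some $\xi\in B$ and $u\in\M_b$ there is a first time $\tau\le T$ with $x_\tau^{\xi,u}\notin C^\ve$. Then \eqref{e-gron} gives $\nx{x_\tau^{\xi,u}-x_\tau^{\eta,u}}<\ve$. This is a contradiction, because $x_\tau^{\eta,u}\in C$. Thus $\Rr_b^T(B)\subseteq C^\ve$, and \eqref{e-gron} gives the Lipschitz constant $e^{\ell T}$ on $B$.
\end{proof}

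Apply Lemma \ref{l-loc} with $\eta=\xi_0$ and horizon $\theta$. It shows that $K$ is compact, and it gives a ball $B$ for which $\Rr_b^\theta(B)\subseteq K^\ve$ and (b) holds on $[0,\theta]$. By (A1), the closure $S$ of $\{x_\theta^{\xi,u}:\xi\in B,\ u\in\M_b\}$ is compact.

Now let $T\ge\theta$. Apply Lemma \ref{l-loc} with horizon $T$ at each point of $S$, and take a finite subcover. This shows that $\Rr_b^T(S)$ is bounded, so its closure $K_T$ is compact by (A2). By time invariance, $x_t^{\xi,u}\in K_T$ for $\xi\in B$, $u\in\M_b$ and $\theta\le t\le T$. This proves (a). Finally, $f$ is Lipschitz on $K_T\times\U_b$ by Lemma \ref{l-tube}, and \eqref{e-gron} on $[\theta,T]$ extends (b) from $[0,\theta]$ to $[0,T]$. \qed

\end{document}
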